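# The Total Variation Cost of Relative Entropy Approximation of Spectral Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much is lost when a nominal measure is approximated under linear constraints in relative entropy rather than in total variation. Suppose that some measure satisfying the constraints lies within total variation distance $R\le1$ of the nominal one. On abstract spaces, the relative entropy solution lies within $\sqrt R+R/2$, and this is exact. For spectral measures with prescribed covariance lags, the loss is smaller and is governed by the zeros of the nominal density. Uniformly in the number of lags, the worst case is of order $R\log(1/R)$ if the density is positive, and of order $R^{(k+1)/(2k+1)}$ if its highest zero has order $2k$. The dependence on the number of lags is also found. For general filter banks, the rate $R\log(1/R)$ persists for smooth positive densities, while a single zero raises it to $\sqrt R$.

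**Keywords:** Total variation distance, relative entropy, spectral measures, covariance extension.

## I. Introduction

A common way to estimate a power spectrum is to select, among the spectral measures consistent with the measured covariances, the one closest to a nominal measure. Closeness is usually measured by relative entropy. This gives Burg's maximum entropy spectrum when the nominal measure is white noise, and the Georgiou–Lindquist approximant in general [2].

Charalambous, Tzortzis, Loyka and Charalambous [1] study the same approximation problem in total variation. They solve it for one linear constraint on a finite alphabet and propose it for spectral measures. At the end of their Section V, they remark that total variation solutions are suboptimal solutions for other distances. We ask the converse question: *how suboptimal, in total variation, is the relative entropy solution?* We answer it for

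- (a) arbitrary linear constraints;
- (b) the state covariance of a filter bank of any order;
- (c) covariance lags.

Let $R\le1$ bound the optimal total variation distance. The table gives the worst-case distance of the relative entropy solution from the nominal measure. The first entry is exact, and the others are sharp up to constants depending only on the nominal density.

| Constraints | Nominal measure | Worst case |
|---|---|---|
| arbitrary | arbitrary | $\sqrt R+R/2$ |
| filter bank | positive Lipschitz density | $R\log(1+1/R)$ |
| filter bank | $C^2$ density with a zero | $\sqrt R$ |
| at most $n$ lags | positive Lipschitz density | $R\log(1+\min\{n,1/R\})$ |
| at most $n$ lags | highest zero of order $2k$ | $\min\{n^kR,\ R^{(k+1)/(2k+1)}\}$ |

The difficulty is that a total variation ball contains measures with atoms and spectral gaps. The Lagrange multiplier can then grow exponentially with the order, and perturbation arguments fail. We use instead an exact linear equation for the error, whose right side is a signed measure of norm at most $2R$.

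Section II states the problems and reviews earlier work. Section III treats abstract spaces, and Section IV treats spectral measures. Section V compares the results with inequalities between metrics, and Section VI gives the extremal examples. The longest proof is in the Appendix.

## II. Extremum Problems

Let $\Sigma$ be a compact metric space, $\mathcal M_1(\Sigma)$ its probability measures, and $\mu\in\mathcal M_1(\Sigma)$ the nominal measure. We write $\|\cdot\|$ for the total variation norm, so that $\|\nu-\mu\|\le2$.

Let $\mathcal L$ be a finite-dimensional space of real continuous functions containing the constants. The data are a linear functional $c$ on $\mathcal L$ such that $c(1)=1$ and $c(\ell)>0$ for all nonzero $\ell\ge0$. Define
$$\mathbb Q(c)=\Big\{\nu\in\mathcal M_1(\Sigma):\int\ell\,d\nu=c(\ell)\ \text{ for all }\ell\in\mathcal L\Big\}.$$

**Problem II.1.** Find $R^-(c)=\min_{\nu\in\mathbb Q(c)}\|\nu-\mu\|$.

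The minimum exists by weak compactness. For $\mathcal L=\operatorname{span}\{1,\ell\}$, this is Problem II.2 of [1] with its constraint active.

**Problem II.2.** Find $\hat\nu\in\mathbb Q(c)$ minimizing the relative entropy $H(\mu|\nu)$.

The order of the arguments is that of [2]. The form of the solution is known [2], [3], and we recall the proof.

**Lemma II.3.** *There is $Q\in\mathcal L$, with $Q\ge0$ and $c(Q)=1$, such that every solution of Problem II.2 has the form*
$$\hat\nu=f\mu+\nu_s,\qquad f=1/Q,\qquad \nu_s\ge0\text{ carried by }\{Q=0\}.\tag{1}$$
*Conversely, any member of $\mathbb Q(c)$ of the form (1), for some nonnegative $Q\in\mathcal L$, is a solution.*

*Proof.* Let $Q$ maximize $\int\log Q\,d\mu$ over the compact convex set $\{Q\in\mathcal L: Q\ge0,\ c(Q)=1\}$. Directional derivatives give $\int\ell f\,d\mu\le c(\ell)$ for $\ell\ge0$. Hence $c-f\mu$ is a positive functional on $\mathcal L$ that vanishes at $Q$, and it is represented by a measure $\nu_s$ as in (1).

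If $\nu\in\mathbb Q(c)$ has absolutely continuous part $w\mu$, then $\int wQ\,d\mu\le1$. By Jensen's inequality, $H(\mu|\nu)=-\int\log w\,d\mu\ge\int\log Q\,d\mu$, with equality exactly when $w=f$. ∎

Put $h=f-1$ and $h^-=\max\{-h,0\}$. All solutions have the same distance from $\mu$, namely
$$K(c)=\|\hat\nu-\mu\|=2\int h^-\,d\mu.\tag{2}$$

**Problem II.4.** Find $\Lambda(R;\mu,\mathcal L)=\sup\{K(c):R^-(c)\le R\}$.

### A. Related Problems

1. Ramponi, Ferrante and Pavon [4] prove that $\hat\nu$ depends continuously on the data for a fixed filter bank and a positive nominal density. Their result is qualitative and is not uniform in the order.

2. Karlsson and Georgiou [5] observe that, for covariance lags, $\mathbb Q(c)$ has total variation diameter $2$. Feasibility alone therefore gives no bound on $K(c)$.

3. For white noise, $\hat\nu$ is the Bernstein–Szegő approximation [6]. The Cauchy–Schwarz argument of Máté, Nevai and Totik [7] yields $K=O(\sqrt R)$ uniformly in the order. This is the best earlier uniform estimate we know of. Theorem III.1 is a sharp abstract form of that argument, and Section IV improves its rate.

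4. Denisov and Rush [8] and Alexis, Aptekarev and Denisov [9] obtain order-independent $L^p$ bounds for orthogonal polynomials from projection and commutator identities. They require a Muckenhoupt $A_2$ weight, which excludes gaps and atoms. We use similar tools, but project onto a space that depends on the solution.

## III. Characterization of the Worst Case on Abstract Spaces

In all upper bounds, we fix $\nu\in\mathbb Q(c)$ with $\|\nu-\mu\|\le R$. Scaling down $\mu\wedge\nu$ if necessary gives a measure $\mu_0\ge0$ such that
$$\mu_0\le\mu,\qquad\mu_0\le\nu,\qquad\mu_0(\Sigma)=1-R/2.\tag{3}$$
In particular, $\int f\,d\mu_0\le1$ and $\int Q\,d\mu_0\le1$.

**Theorem III.1.** *The solution of Problem II.4, maximized over all $\Sigma$, $\mu$ and $\mathcal L$, is*
$$\sup\Lambda(R;\mu,\mathcal L)=\begin{cases}\sqrt R+R/2,&0<R\le1,\\ 2R-R^2/2,&1\le R\le2.\end{cases}$$
*One nonconstant constraint on four points suffices to approach the supremum.*

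*Proof.* By (2) and (3), $K\le R+2\int h^-d\mu_0$.

For $R\le1$, put $s=\sqrt R$. Then
$$4s\,h^-\le\frac{(1-f+sf)^2}{f}=Q-2(1-s)+(1-s)^2f.$$
Integration gives $4s\int h^-d\mu_0\le2s^2-s^3$, so $K\le s+s^2/2$.

For $R\ge1$, put $t=1-R/2\le1/2$. Since $f+t^2Q\ge2t$, we have $h^-\le1-2t+t^2Q$. Thus $\int h^-d\mu_0\le t-t^2$ and $K\le2-2t^2$.

Example A shows that both bounds are sharp. ∎

### A. An Equivalent Linear Equation

**Lemma III.2.** *Define the signed measures $\zeta=Q\nu-\mu$ and $\eta=\zeta+h\mu$. Then $\|\eta\|\le2R$. Moreover, for every continuous $v$ with $Qv\in\mathcal L+i\mathcal L$,*
$$\int v\,d\zeta=0,\qquad\text{that is,}\qquad\int vh\,d\mu=\int v\,d\eta.\tag{4}$$

*Proof.* By (1), $\zeta=Q(\nu-\hat\nu)$, which gives (4). Since $Q+f\ge2$,
$$\eta=Q\nu+(f-2)\mu\ \ge\ (Q+f-2)\mu_0+(f-2)(\mu-\mu_0)\ \ge\ -2(\mu-\mu_0).$$
Hence $\eta^-(\Sigma)\le R$. Also $\eta(\Sigma)=\int f\,d\mu-1\le0$, so $\eta^+(\Sigma)\le R$. ∎

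When $Q>0$, the function $h$ belongs to $\mathcal L/Q$. Thus (4) identifies $h$ as the orthogonal projection of a small measure onto this space.

### B. Bounds in Terms of the Reproducing Kernel

Assume that the $L^2(\mu)$ seminorm is a norm on $\mathcal L$. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, with kernel $\kappa(x,y)$, and set
$$\Gamma=\max_x\kappa(x,x)=\max_{0\ne\ell\in\mathcal L}\frac{\|\ell\|_\infty^2}{\int\ell^2d\mu},\qquad\lambda=\max_y\int|\kappa(x,y)|\,d\mu(x).$$
The Lebesgue constant $\lambda$ bounds the norm of $\Pi$ on $L^1(\mu)$ and on bounded functions. The use of $\Gamma$ to delimit a perturbative regime follows Barron and Sheu [10].

**Lemma III.3.** *Let $q=Q-1$ and $\Delta=\int(\sqrt f-1)^2d\mu$. Then*
$$h^-\le\min\{1,\Gamma R\},\qquad\Delta\le3R\min\{1,\Gamma R\}.$$
*If $\Gamma R\le1/2$, then also $\|q\|_\infty\le2\Gamma R$ and $\int q^2f\,d\mu\le2\Gamma R^2$.*

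*Proof.* Since $\int f\,d\mu\le1$ and $\int q\,d\nu=0$,
$$\int q^2f\,d\mu=\int(Q-2+f)\,d\mu\le\int q\,d(\mu-\nu)\le R\|q\|_\infty.$$
Therefore $\|q\|_\infty^2\le\Gamma(1+\|q\|_\infty)R\|q\|_\infty$, and
$$h^-\le\frac{\|q\|_\infty}{1+\|q\|_\infty}\le\Gamma R.$$
This proves all claims except the one about $\Delta$.

Since $(\sqrt f-1)^2\le Q-2+f=q^2f$, that claim follows when $\Gamma R\le1/2$. Otherwise, use
$$\Delta\le\int(Q-2+f)\,d\mu_0+\int(f+1)\,d(\mu-\mu_0)\le3R/2.\qquad∎$$

**Lemma III.4.** *If $\lambda\ge3$ and $\Gamma R\le1/16$, then $\Lambda(R;\mu,\mathcal L)\ge\lambda R/6$.*

*Proof.* Let $y$ attain $\lambda$, and take the data of $\nu=(1-R/2)\mu+(R/2)\delta_y$. Lemma III.3 gives $Q>0$. Hence $\nu_s=0$, $K=\int|h|\,d\mu$, and $\Pi h=\frac R2(\kappa(\cdot,y)-1)$.

From $h=-q+q^2f$ we get $h-\Pi h=(I-\Pi)(q^2f)$. Consequently,
$$K\ge\tfrac R2(\lambda-1)-2(1+\lambda)\Gamma R^2\ge\lambda R/6.\qquad∎$$

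## IV. Characterization of the Worst Case for Spectral Measures

Let $\Sigma$ be the unit circle $\mathbb T$, let $m$ be normalized Lebesgue measure, and let $\mu=\Psi m$. We impose no symmetry, so covariances may be complex. In this section $0<R\le1$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\Psi$.

Let $\mathcal T_n$ be the real trigonometric polynomials of degree at most $n$. The choice $\mathcal L=\mathcal T_n$ prescribes $n$ covariance lags. A *filter bank* is a space $\mathcal L=\mathcal T_n/|p|^2$, where $p$ is a polynomial of degree at most $n$ without zeros in the closed unit disc. These are the state covariance constraints of [2] that fix the total power.

For a complex measure $\sigma$ on $\mathbb T$ and $z$ in the open disc $\mathbb D$, put
$$C_+\sigma(z)=\int\frac{d\sigma(w)}{1-z\bar w}.$$
Kolmogorov's theorem [11] states that its boundary values satisfy $m(|C_+\sigma|>t)\le C\|\sigma\|/t$, with $C$ absolute. We also use the following elementary fact: if $m(|g|>t)\le y/t$ for all $t>0$, then
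$$\int\min\{|g|,L\}\,dm\le y\big(1+\log^+(L/y)\big).\tag{5}$$

### A. Problem II.4: Filter Banks

Let $\Lambda_{\rm fb}(R)$ be the supremum of $\Lambda(R;\mu,\mathcal L)$ over filter banks of all orders.

**Theorem IV.1.**

1. *If $\Psi$ is positive and Lipschitz, then $\Lambda_{\rm fb}(R)\asymp R\log(1+1/R)$.*
2. *If $\Psi\in C^2(\mathbb T)$ has a zero, then $\Lambda_{\rm fb}(R)\asymp\sqrt R$.*

*Proof.* In part 1, the upper bound follows from (2), (5), $h^-\le1$ and Lemma IV.2 below. The lower bound follows from Theorem IV.3. Part 2 follows from Theorem III.1 and Example B. ∎

**Lemma IV.2.** *If $\Psi$ is positive and Lipschitz, then $m(|h|>t)\lesssim R/t$ for every filter bank and every $t>0$.*

*Proof.* Since $Q\ge0$ is smooth and $\Psi/Q$ is integrable, $Q>0$. By the Fejér–Riesz theorem, $Q|p|^2=|a|^2$, where $a$ has degree at most $n$ and no zeros in $\overline{\mathbb D}$. Put
$$a^*(z)=z^n\overline{a(1/\bar z)},\qquad b=a^*/a,\qquad\Theta=zb^2.\tag{6}$$
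Both $b$ and $\Theta$ are Blaschke products.

In the Hardy space $\mathcal H^2$, the subspace $\mathcal H^2\ominus\Theta\mathcal H^2$ consists of the polynomials of degree at most $2n$ divided by $a^2$. On $\mathbb T$ we have $\bar b/a^2=z^{-n}/|a|^2$. Therefore
$$V:=(\mathcal L+i\mathcal L)/Q=\bar b\,(\mathcal H^2\ominus\Theta\mathcal H^2).$$
The $L^2(m)$ projection onto $V$, extended to measures, is
$$\Pi_b\sigma=\bar b\,\big[C_+(b\sigma)-\Theta\,C_+(b\bar\Theta\sigma)\big].$$
It obeys Kolmogorov's inequality with an absolute constant. Its kernel satisfies
$$|\kappa_b(z,w)|=\left|\frac{1-\Theta(z)\overline{\Theta(w)}}{1-z\bar w}\right|\le\frac2{|z-w|}.$$

Let $h_0=\Pi_b(\eta/\Psi)$. By Lemma III.2, $m(|h_0|>t)\lesssim R/t$. As in Korous's comparison theorem [12, Thm. 7.1.3], the Lipschitz condition cancels the singularity of the kernel:
$$g(z):=\Psi(z)h_0(z)-\Pi_b\eta(z)=\int\kappa_b(z,w)\frac{\Psi(z)-\Psi(w)}{\Psi(w)}\,d\eta(w),\qquad\|g\|_\infty\lesssim R.$$
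Now $v=h_0-h$ and $\bar v$ lie in $V$. By (4), $\int\Psi|v|^2dm=\int g\bar v\,dm$. Hence $\|h-h_0\|_{L^2(m)}\lesssim R$, and the lemma follows. ∎

### B. Problem II.4: Covariance Lags

Consider nominal densities
$$\Psi(z)=\psi(z)\prod_{j=1}^J|z-\tau_j|^{2k_j},\tag{7}$$
where $\psi$ is positive and Lipschitz, the $\tau_j\in\mathbb T$ are distinct, and the $k_j>0$ are real. Every rational spectral density has this form. Let $k=\max_jk_j$, with $k=0$ if $J=0$, and define
$$\Lambda_n(R)=\max_{1\le j\le n}\Lambda(R;\mu,\mathcal T_j),\qquad N=\min\{n,R^{-1/(2k+1)}\}.$$

**Theorem IV.3.** *For all $n\ge1$ and $0<R\le1$,*
$$\Lambda_n(R)\asymp\begin{cases}R\log(1+N),&k=0,\\ RN^k,&k>0.\end{cases}$$
*In particular, $\sup_n\Lambda_n(R)\asymp R^{(k+1)/(2k+1)}$ when $k>0$.*

The proof uses the next lemma and proposition. The lemma collects estimates of a classical kind for the quantities $\kappa_n$, $\Gamma_n$, $\lambda_n$ associated with $\mathcal T_n$.

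Let $W$ be the outer function with $|W|^2=\Psi$ on $\mathbb T$. By (7), $|W(z)|\gtrsim(1-|z|)^k$ in $\mathbb D$.

**Lemma IV.4.** *We have $\Gamma_n\lesssim n^{2k+1}$ and $\lambda_n\gtrsim\log(1+n)$. If $k>0$, then $\max_{1\le j\le n}\lambda_j\gtrsim n^k$.*

*Proof.* For $\ell\in\mathcal T_n$, the function $z^n\ell W$ has $\mathcal H^2$ norm $\|\ell\|_{L^2(\mu)}$. Hence $|z^n\ell|\lesssim n^{k+1/2}\|\ell\|_{L^2(\mu)}$ on $|z|=1-1/(2n)$. The maximum of a polynomial of degree at most $2n$ grows by at most a factor $4$ between this circle and $\mathbb T$. This proves the first bound.

The second bound is the Lozinskii–Kharshiladze theorem: every projection of $C(\mathbb T)$ onto $\mathcal T_n$ has norm at least that of the Fourier projection [13, Ch. 6].

For the third, let $\tau$ be a zero of order $2k$ and let $s=\lceil k\rceil+1$. Take the Fejér kernel of degree $\lfloor n/s\rfloor$, centered at $\tau$ and normalized to equal $1$ there. Its $s$-th power lies in $\mathcal T_n$ and has squared $L^2(\mu)$ norm $\lesssim n^{-2k-1}$. Thus $\kappa_n(\tau,\tau)\gtrsim n^{2k+1}$.

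The functions $w_j=\kappa_j(\cdot,\tau)-\kappa_{j-1}(\cdot,\tau)$ satisfy
$$\sum_{j=1}^n\int w_j^2\,d\mu=\kappa_n(\tau,\tau)-1.$$
For large $n$, some $j\le n$ therefore has $\int w_j^2d\mu\gtrsim n^{2k}$. Let $\beta$ be the coefficient of $z^j$ in $w_j$. Orthogonality to $\mathcal T_{j-1}$ and Jensen's inequality give, respectively,
$$\int w_j^2\,d\mu\le2|\beta|\int|w_j|\,d\mu,\qquad\int|w_j|\,d\mu\ge|\beta|\exp\int\log\Psi\,dm.$$
Hence $\lambda_j+\lambda_{j-1}\ge\int|w_j|\,d\mu\gtrsim n^k$. Bounded $n$ is covered by $\lambda_1\ge\lambda_0=1$. ∎

Lemmas III.3 and IV.4 imply, for $\mathcal L=\mathcal T_n$,
$$h^-\lesssim RN^{2k+1}\le1,\qquad\Delta\lesssim R^2N^{2k+1}\le R.\tag{8}$$

**Proposition IV.5.** *If $k>0$, then $\Lambda(R;\mu,\mathcal T_n)\lesssim RN^k$.*

*Proof.* See the Appendix. ∎

*Proof of Theorem IV.3.* The upper bound follows from Proposition IV.5 if $k>0$. If $k=0$, it follows from Lemma IV.2, (2), (5) and (8).

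For the lower bound, there is $C_0\ge1$ such that $\Gamma_jR\le C_0$ for all $j\le N$. When $N$ is large, apply Lemma III.4 with radius $R/(16C_0)$ and with the $j\le N$ that maximizes $\lambda_j$. Lemma IV.4 then gives the claim.

When $N$ is bounded, take one lag of $\nu=(1-R/2)\mu+(R/2)\delta_y$, with $y$ chosen so that $|y-\int z\,d\mu|\ge1$. Then $K\ge|\int z\,d(\nu-\mu)|\ge R/2$. ∎

## V. Relation to Other Metrics

*Relative entropy.* Pinsker's inequality gives no bound uniform in the order. Indeed, let $\mu=m$ and take the lags of the uniform measure on an arc of measure $1-R/2$. The approximants converge weakly to this measure. By lower semicontinuity, $H(m|\hat\nu)\to\infty$, although $R^-\le R$ for every $n$.

*Hellinger distance.* Lemma III.3 shows that the squared Hellinger distance between $\hat\nu$ and $\mu$ is $O(R)$. The inequalities in [1, Sec. V] turn this into $K=O(\sqrt R)$, and so do not reach the rates of Theorem IV.3.

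*Partial autocorrelations.* Let $\nu\in\mathcal M_1(\mathbb T)$ have infinite support and orthonormal polynomials $\varphi_n$. Its partial autocorrelations, or Verblunsky coefficients, satisfy $\bar\alpha_n=\int z\varphi_n\overline{\varphi_n^*}\,d\nu$ [6]. They are Lipschitz in total variation at white noise, uniformly in the lag.

**Corollary V.1.** *If $R=\|\nu-m\|>0$, then for all $n$,*
$$|\alpha_n|\le2R,\qquad\int\big||\varphi_n|^{-2}-1\big|\,dm\le CR\log(4/R),$$
*where $C$ is absolute.*

*Proof.* The measure $|\varphi_n|^{-2}m$ has the same moments as $\nu$ up to order $n$, and $\varphi_n^*$ has no zeros in $\overline{\mathbb D}$ [6]. Thus $Q=|\varphi_n|^2$, and we may take $a=\varphi_n^*$ in (6). Lemma IV.2, (2) and (5) give the second bound.

For the first, write $Q\nu=\eta+(2-f)m$. The function $zb(2-f)=2zb-z^{n+1}/a^2$ is analytic and vanishes at $0$. Hence $\bar\alpha_n=\int zbQ\,d\nu=\int zb\,d\eta$, and Lemma III.2 applies. ∎

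## VI. Examples

### A. Example A: One Constraint on Four Points

Let $0<s<1$ and $L>1$. Put
$$p_\pm=\tfrac14(1\pm s)(2\mp s),\qquad Z=1+\frac{s^2}{2L},$$
$$\mu=(s^2/2,\ p_+,\ p_-,\ 0),\qquad Q=Z\cdot(L,\ 1+s,\ 1-s,\ 0).$$
Impose $\int Q\,d\nu=1$. The measure $\mu/Q$ has mass one, so it is $\hat\nu$. The measure
$$\nu=\big(0,\ p_+/Z,\ p_-/Z,\ 1-(p_++p_-)/Z\big)$$
is also feasible. As $L\to\infty$, we have $\|\nu-\mu\|\to s^2$ and $K\to s+s^2/2$. Letting $s\uparrow\sqrt R$ proves sharpness for $R\le1$.

For $1\le R<2$, put $t=1-R/2$ and take
$$\mu=(1-t,\ t,\ 0),\qquad Q=(L,\ 1/t,\ 0),\qquad\nu=(0,\ t,\ 1-t).$$
Now $\hat\nu$ is $\mu/Q$ completed by an atom at the third point. We have $\|\nu-\mu\|=R$ and $K\to2-2t^2$. The case $R=2$ follows by monotonicity.

### B. Example B: A First-Order Filter Near a Zero

Let $\Psi\in C^2(\mathbb T)$ have a zero, and let $\varepsilon>0$ be small. Rotate the circle so that $\Psi(1)=\varepsilon$. Put $G(z)=1/(1-(1-\varepsilon)z)$ and
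$$\mathcal L=|G|^2\mathcal T_1=\{\alpha+\operatorname{Re}(\beta G):\alpha\in\mathbb R,\ \beta\in\mathbb C\}.$$

*The bound $\Gamma\lesssim\varepsilon^{-2}$.* Nonnegativity gives $|\Psi'|^2\le2\|\Psi''\|_\infty\Psi$. Hence $\Psi(e^{i\theta})\ge\varepsilon/2$ for $|\theta|\le\varepsilon$. As $\varepsilon\to0$, $\varepsilon G(e^{i\varepsilon t})\to1/(1-it)$ uniformly on $[-1,1]$. The real and imaginary parts of this limit, together with $1$, are linearly independent. Thus, for $\ell=\alpha+\operatorname{Re}(\beta G)$,
$$\int\ell^2d\mu\gtrsim\varepsilon^2\alpha^2+|\beta|^2\gtrsim\varepsilon^2\|\ell\|_\infty^2.$$

*The bound $\lambda\gtrsim\varepsilon^{-1}$.* The function $|G(e^{i\theta})|^2$ is even and is $\lesssim(\varepsilon^2+\theta^2)^{-1}$. Also $\Psi(e^{i\theta})+\Psi(e^{-i\theta})\lesssim\varepsilon+\theta^2$. Hence $\int|G|^2d\mu\lesssim1$.

Let $g=\operatorname{Im}G-\int\operatorname{Im}G\,d\mu$. There is an arc of fixed length on which $\Psi\ge1/2$, and its distance from $1$ is bounded below. On this arc, $\operatorname{Im}G=\frac12\cot(\theta/2)+O(\varepsilon)$. Therefore $\int|g|\,d\mu\gtrsim1$.

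Write $\ell=\Pi(\operatorname{sign}g)=\alpha+\operatorname{Re}(\beta G)$. Then
$$1\lesssim\int|g|\,d\mu=\int\ell g\,d\mu\lesssim|\beta|.$$
Since $G(\mathbb T)$ is a circle of radius $\asymp1/\varepsilon$, we obtain $\lambda\ge\|\ell\|_\infty\gtrsim1/\varepsilon$.

Take $\varepsilon$ to be a large constant multiple of $\sqrt R$. Lemma III.4 gives $\Lambda_{\rm fb}(R)\gtrsim\sqrt R$ for small $R$, and monotonicity covers the remaining $R\le1$.

### C. Example C: Differenced White Noise

Let $\Psi(e^{i\theta})=1-\cos\theta$, so that $k=1$. With at most $n$ lags, the worst case is of order $\min\{nR,R^{2/3}\}$. One suitably placed first-order filter gives order $R^{1/2}$. For small $R$, that filter is therefore worse than any number of lags.

## VII. Conclusion

For a positive Lipschitz nominal density, the relative entropy approximant solves the total variation problem of [1] to within a logarithmic factor, for every filter bank. Zeros of the density cause a power loss, whose exponent we have determined for covariance lags and for filter banks. We have not determined the best constants in Section IV, nor treated unbounded or matrix-valued nominal densities.

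## Appendix: Proof of Proposition IV.5

We express $\zeta$ through one Cauchy transform $F$ and divide $F$ by a regularized spectral factor. The quotient satisfies an integral equation that is contractive because $b$ is small inside the disc.

Write $\rho(w)=1-|w|$. Let $P$ denote the Poisson integral and $dA$ normalized area measure on $\mathbb D$. We use three classical results [11], [14].

- **(F1)** If $g\in\mathrm{BMO}$, then $P[\,|g-P[g](w)|\,](w)$ is bounded on $\mathbb D$. This applies to $g=\log\Psi$.
- **(F2)** (Carleson.) For $\tau\in\mathbb T$, we have $\int P[e]^2|w-\tau|^{-1}dA\le C\|e\|_{L^2(m)}^2$, because $dA/|w-\tau|$ is a Carleson measure.
- **(F3)** (Hardy–Littlewood.) If $g$ is analytic and $|g'|\le\rho^{\gamma-1}$, with $0<\gamma<1$, then $|g(z)-g(w)|\le C_\gamma|z-w|^\gamma$ on $\overline{\mathbb D}$.

For $x\in\mathbb T$ and $0\le\beta<1$, we have $\int_{|w-x|\le s}\rho^{-\beta}dA\le C_\beta s^{2-\beta}$. For $0\ne x\in\overline{\mathbb D}$, we have $|1-\bar wx|\ge\frac12\big|w-x/|x|\big|$. Dyadic summation gives
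$$\int\frac{\rho^{-\beta}\,dA}{|1-\bar wx|}\le C_\beta\qquad(x\in\overline{\mathbb D},\ 0\le\beta<1),\tag{9}$$
$$\int\frac{\rho^{-1/2}\,dA}{|w-x|\,(|w-x|+r)^{1-\beta}}\le C_\beta\,r^{\beta-1/2}\qquad(x\in\mathbb T,\ r>0,\ 0\le\beta<\tfrac12).\tag{10}$$

Factor $Q=|a|^2$, where $a$ has degree at most $n$ and no zeros in $\mathbb D$. Define $b$ and $\Theta$ by (6). Zeros of $a$ on $\mathbb T$ cancel in $b$, so $b$ is still a finite Blaschke product. Put
$$u=z^n/a^2-b.$$
This rational function is analytic in $\mathbb D$ and equals $bh$ on $\mathbb T$. The function $W^2u$ lies in the Smirnov class and has integrable boundary modulus $\Psi|h|$. Hence $W^2u\in\mathcal H^1$.

Let $e=\sqrt\Psi\,|\sqrt f-1|$ and $E=P[e]$. Then $\|e\|_{L^2(m)}^2=\Delta$ and $E^2\le2\Delta/\rho$.

**Lemma A.1.** *In $\mathbb D$, for $0\le\beta\le1$,*
$$|Wu|\lesssim E+E^2/|W|,\qquad|b|^2\lesssim(N\rho)^{-\beta}.$$

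*Proof.* Fix $w\in\mathbb D$, and put $y=|W(w)|$ and $t=E(w)/y$. On $\mathbb T$,
$$1+\sqrt f\le2+e/\sqrt\Psi\le(2+y/\sqrt\Psi)(1+e/y).$$
Since $\log y=P[\log\sqrt\Psi](w)$, (F1) and Jensen's inequality give
$$\exp P[\log(1+\sqrt f)](w)\lesssim1+t.$$
On $\mathbb T$ we have $|1/a|=\sqrt f$ and $|u|=(e/\sqrt\Psi)(1+\sqrt f)$. Apply $\log|g|\le P[\log|g|]$ to $g=1/a$ and $g=u$, using Jensen's inequality for the factor $e$. This gives
$$|a(w)|^{-1}\lesssim1+t,\qquad|u(w)|\lesssim t(1+t),$$
which proves the first claim.

By (8), $t^2\lesssim R\rho^{-2k-1}\le(N\rho)^{-2k-1}$. If $N\rho\ge1$, then
$$|b|\le|w|^n|a|^{-2}+|u|\lesssim\exp(-N\rho)+t\lesssim(N\rho)^{-1/2}.$$
If $N\rho<1$, use $|b|\le1$. ∎

For a measure $\sigma$ on $\mathbb T$, put $C_-\sigma(z)=\int w(1-\bar zw)^{-1}d\sigma(w)$. Define the analytic function $F=\overline{C_-(b\zeta)}$.

**Lemma A.2.** *We have $C_+(b\zeta)=\Theta F$. Consequently, if $\eta_{ac}$ is the density of $\eta$ with respect to $m$, then*
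$$\Psi|h|\le|\eta_{ac}|+2|F|\quad\text{a.e. on }\mathbb T.\tag{11}$$

*Proof.* For $0\ne z\in\mathbb D$, let
$$v(w)=b(w)\frac{1-\Theta(z)\overline{\Theta(w)}}{1-z\bar w}.$$
On $\mathbb T$,
$$Q\bar v=w^{-n}\,\frac{a(w)^2-\overline{\Theta(z)}\,w\,a^*(w)^2}{1-\bar zw}.$$
The numerator has degree at most $2n+1$ and vanishes at $1/\bar z$. Thus $Qv\in\mathcal T_n+i\mathcal T_n$, and (4) gives $\int v\,d\zeta=0$. This is the stated identity.

It follows that $P[b\zeta]=\Theta F+\overline{zF}$. By Fatou's theorem, $|\zeta_{ac}|\le2|F|$ a.e. Since $h\mu=\eta-\zeta$, we obtain (11). ∎

Let $W_\psi$ be the outer factor of $\psi$, so that $W=W_\psi\prod_j(1-\bar\tau_jw)^{k_j}$. Since $\log\psi$ is Lipschitz, $|W_\psi|\asymp1$ and $|W_\psi'|\lesssim\rho^{-1/4}$. For $0<r\le1$, define
$$W_r=W_\psi\prod_j(1+r-\bar\tau_jw)^{k_j},\qquad\chi=W/W_r,\qquad X=F/W_r.$$
Put $s_j=|w-\tau_j|$ and $\gamma=\min\{1/4,k_1,\dots,k_J\}$. Since $|1+r-\bar\tau_jw|\asymp s_j+r$, the following estimates hold uniformly in $r$:
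$$r^k\lesssim|W_r|\lesssim\min_j(s_j+r)^\gamma,\qquad|W_r'|\lesssim\rho^{\gamma-1},\qquad|\chi|\le1,\tag{12}$$
$$\Big|\frac{W_r'}{W_r}\Big|\lesssim\rho^{-1/4}+\sum_j\frac1{s_j+r},\qquad\Big|\frac{\chi'}\chi\Big|\lesssim\sum_j\frac r{s_j(s_j+r)}.\tag{13}$$

Define three complex measures on $\overline{\mathbb D}$:
$$\sigma_1=\frac{wb}{\overline{W_r}}\,\eta,\qquad\sigma_2=-\overline{\chi'}\,Wu\,dA,\qquad\sigma_3=\overline{\Big(\frac{W_r'}{W_r^2}\Big)}\,\Theta F\,dA.$$

**Lemma A.3.** *These measures are finite, and $\sigma=\sigma_1+\sigma_2+\sigma_3$ satisfies*
$$\overline{X(z)}=\int\frac{d\sigma(w)}{1-\bar zw},\qquad z\in\mathbb D.\tag{14}$$
*Moreover, uniformly in $r$,*
$$\|\sigma_1\|+\|\sigma_2\|\lesssim Rr^{-k}+\sqrt{\Delta r},\qquad\|W_r\sigma_1\|+\|W_r\sigma_2\|\lesssim R+r^\gamma\sqrt{\Delta r}.\tag{15}$$

*Proof.* The bounds for $\sigma_1$ follow from $\|\eta\|\le2R$ and (12). By Lemma A.1,
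$$|\sigma_2|\lesssim|\chi'/\chi|\,\big(E+E^2/|W_r|\big)\,dA.$$
For the first term, use $E\le\sqrt{2\Delta/\rho}$, (12), (13) and (10). Its mass is $\lesssim\sqrt{\Delta r}$, and its mass with weight $|W_r|$ is $\lesssim r^\gamma\sqrt{\Delta r}$. For the second term, (F2) gives $\int|\chi'/\chi|E^2dA\lesssim\Delta\lesssim R$. This proves (15).

For fixed $r$, the function $W_r'/W_r^2$ is $O(\rho^{-1/4})$. Since $F$ is the Cauchy transform of a finite measure, (9) shows that $\sigma_3$ is finite.

To prove (14), take $g=1/W_r$ in the identity
$$\frac{g(x)-g(z)}{x-z}=\int\frac{g'(w)\,dA(w)}{(1-x\bar w)(1-z\bar w)}.$$
This identity follows from power series for $x,z\in\mathbb D$, and extends to $x\in\mathbb T$ by dominated convergence and (9). Conjugate it and integrate in $x$ against $b\zeta$. Lemma A.2 gives
$$\overline{X(z)}=C_-\big(b\zeta/\overline{W_r}\big)(z)+\int\frac{d\sigma_3(w)}{1-\bar zw}.$$

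Next,
$$b\zeta/\overline{W_r}=b\eta/\overline{W_r}-\bar\chi\,Wu\,m.$$
The first term gives $\sigma_1$. For the second, Green's formula yields, for $s<1$,
$$\frac1{2\pi i}\oint_{|w|=s}\frac{\bar\chi\,Wu}{1-\bar zw}\,dw=\int_{|w|<s}\frac{\overline{\chi'}\,Wu}{1-\bar zw}\,dA.$$
Here $\bar\chi Wu=(\bar\chi/W)(W^2u)$. The first factor is bounded and has radial limits a.e., and the second lies in $\mathcal H^1$. As $s\uparrow1$, the left side therefore tends to $C_-(\bar\chi Wu\,m)(z)$. This gives $\sigma_2$ and proves (14). ∎

**Lemma A.4.** *There is $M\ge1$, depending only on $\Psi$, such that for $N\ge M$ and $r=M/N$,*
$$\|\sigma\|\lesssim RN^k,\qquad\|W_r\sigma\|\lesssim RN^{k-\gamma/2}.$$

*Proof.* We have $|\sigma_3|\le|b|^2|W_r'/W_r|\,|X|\,dA$. By (14), $\|\sigma_3\|\le\vartheta\|\sigma\|$, where
$$\vartheta=\sup_{x\in\overline{\mathbb D}}\int\frac{|b|^2|W_r'/W_r|}{|1-\bar wx|}\,dA.$$
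Use Lemma A.1 with $\beta=1/2$, together with (13). The term containing $\rho^{-1/4}$ is controlled by (9). For the remaining terms, put $s'=\big|w-x/|x|\big|$, with any point of $\mathbb T$ in place of $x/|x|$ if $x=0$. Then apply (10) and
$$\frac1{(s_j+r)s'}\le\frac1{(s_j+r)s_j}+\frac1{(s'+r)s'}.$$
This gives $\vartheta\lesssim(Nr)^{-1/2}$, uniformly in $r$.

Choose $M$ so that $\vartheta\le1/2$ when $r=M/N$. Since $\sigma$ is finite, we may absorb $\|\sigma_3\|$. By (15) and (8),
$$\|\sigma\|\le2(\|\sigma_1\|+\|\sigma_2\|)\lesssim RN^k.$$

Finally, (14), Lemma A.1 with $\beta=\gamma/2$, (12) and (9) give
$$\|W_r\sigma_3\|\le\|\sigma\|\sup_x\int\frac{|b|^2|W_r'|}{|1-\bar wx|}\,dA\lesssim N^{-\gamma/2}\|\sigma\|.$$
Together with (15), (8) and $\gamma\le k$, this proves the second bound. ∎

*Proof of Proposition IV.5.* If $N<M$, then (2) and (8) give $K\lesssim R$. Otherwise take $r=M/N$. By (14), $F=F_1+F_2$, where
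$$F_1(z)=\int\frac{W_r(w)\,d\bar\sigma(w)}{1-z\bar w},\qquad F_2(z)=\int\frac{W_r(z)-W_r(w)}{1-z\bar w}\,d\bar\sigma(w).$$
By (12), (F3) and $|z-w|\le|1-z\bar w|$, the kernel of $F_2$ is $\lesssim|1-z\bar w|^{\gamma-1}$. Hence
$$\|F_2\|_{\mathcal H^1}\lesssim\|\sigma\|\lesssim RN^k.$$

The function $w\mapsto(1-z\bar w)^{-1}$ is harmonic. Sweeping $W_r\bar\sigma$ to $\mathbb T$ with the Poisson kernel therefore leaves $F_1$ unchanged, and does not increase the norm of the measure. Kolmogorov's theorem and Lemma A.4 give
$$m(|F_1|>t)\lesssim RN^{k-\gamma/2}/t.$$

By (8) and (11),
$$\Psi h^-\lesssim|\eta_{ac}|+|F_2|+\min\{|F_1|,\ RN^{2k+1}\}.$$
Integrating and applying (2) and (5), we conclude that
$$K\lesssim R+RN^k+RN^{k-\gamma/2}\log(1+N)\lesssim RN^k.\qquad∎$$
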